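# Sharp Coverage Bounds for Tuning Order-Preserving Transformations on the Calibration Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction sets can be made smaller by passing a classifier's $K$ class probabilities through a learned increasing function. Experiments suggest that this function can be tuned with the $n$ calibration points at little cost in coverage, but existing bounds on the cost grow with the number of parameters. We determine the cost for the class of *all* nondecreasing functions. For i.i.d. data from any distribution and any tuning method, it is $O(\sqrt{L\log K/n}\,\log n)$, where $L$ is computed from the calibration scores and measures their density near the threshold. If this density is at most $L$ conditionally on the predicted probabilities, the factor $\log n$ improves to $(\log n)^{3/4}$. Both rates are attained in the worst case when $K\ge8$, $L$ exceeds an absolute constant and $L\log K\le c\sqrt n$. We also give a procedure with finite-sample marginal coverage and no data splitting. At fixed miscoverage $\alpha$, its expected size is within $O(K\sqrt{L\log K/n}\,\log n)$ of that of the best transformation whose score densities near the threshold are at most $L$. For $\alpha\le1/6$ and the parameter range above, this is minimax optimal up to the factor $\log n$. We make no claim about its running time.

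## 1 Introduction

A conformal classifier returns a set of labels that contains the truth with probability at least $1-\alpha$ (Vovk et al., 2005). The size of the set depends on the non-conformity score. Adaptive Prediction Sets (APS) add up the predicted probabilities in decreasing order (Romano et al., 2020), and RAPS adds a penalty per label (Angelopoulos et al., 2021). Flexible Prediction Sets (FPS; Anonymous, n.d.) first replace each probability $s_j$ by $f(s_j)$, where the order-preserving function $f$ is learned to reduce size.

The FPS paper leaves two questions open. First, its coverage theorem needs a separate tuning set. Its experiments show almost nominal coverage when calibration data are reused in tuning, and it asks for an analysis of reuse. Second, its target is the best increasing function, but its generalization bound concerns a smoothed loss over a bounded parametric family and contains an approximation error with no rate.

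Counting parameters cannot answer either question for the full class. We show that the relevant quantity is the density of the tuned score near its threshold. When this density is bounded, all nondecreasing functions together cost about as much as $\log K$ parameters, up to a power of $\log n$ that we identify exactly.

This paper proves the following results.

- **A distribution-free bound for reuse.** Theorem 1 bounds the coverage loss of every transformation simultaneously. The only data-dependent quantity in the bound is read from the calibration scores.
- **The exact worst-case rates.** Theorem 2 obtains the factor $(\log n)^{3/4}$ under a conditional density bound. A per-label floor on $f$ enforces this bound for every distribution. Theorem 3 shows that both theorems are sharp in $n$, $K$ and $L$, over the range stated there, even when tuning minimizes size.
- **Near-minimax set size.** Theorem 4 competes in true expected size with every transformation whose score densities near the threshold are at most $L$. For $\alpha\le1/6$, and in the stated parameter range, no valid method improves its rate by more than a factor $\log n$.

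## 2 Related work

**Reuse of calibration data.** Yang & Kuchibhotla (2025) bound the loss from selecting among $m$ scores by $O(\sqrt{\log m/n})$. Bai et al. (2022) and Zeng et al. (2025) use uniform convergence, with rates that grow with the dimension of the class. Liang et al. (2024) restore exact validity after selection from a finite library, and Wu et al. (2026) compare reuse with splitting for such libraries. These rates do not cover all monotone transformations, for which the loss can stay bounded away from zero (Theorem 3).

**Margin bounds.** Koltchinskii & Panchenko (2002, Theorem 4) bound the deviation of a thresholded function by $\inf_w\{P_n(|\text{margin}|\le w)+CR_n/w\}$ plus lower-order terms, where $R_n$ is the Rademacher complexity. With a bounded margin density and $R_n\asymp n^{-1/2}$, this gives $n^{-1/4}$. Theorem 1 uses all widths $w$ together. The rate $n^{-1/2}\log n$ is classical for sets with entropy of order $1/\varepsilon$ (see Dudley, 2014). Our task is to derive that entropy from the empirical margins of the selected score alone.

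**Monotone classes and matching.** The discrepancy of uniform points over regions below a monotone curve in the square has order $n^{-1/2}(\log n)^{3/4}$ (Shor, 1986; Rhee & Talagrand, 1988; Leighton & Shor, 1989). Theorem 2 extends this rate to scores that sum up to $K$ dependent coordinates. Lemma 2 adapts the ellipsoid argument of Talagrand (1994). The logarithmic scale in Lemma 1 is suggested by Birgé's (1987) treatment of decreasing densities.

## 3 Preliminaries

**$K$-class classification.** Let $K,n\ge2$. Write $S=(S_1\ge\dots\ge S_K)$ for the sorted output of a fixed classifier. Let $r$ be the rank of the true label, with ties broken by a fixed rule. Draw an independent $u\sim\mathrm{Unif}(0,1)$ and put $T=r-1+u$. The calibration points $(S_i,T_i)$, $i\le n$, are i.i.d. with law $P$ and empirical law $P_n$.

**Transformed scores.** Let $\mathcal F$ be the class of all nondecreasing $f:[0,1]\to[0,\infty)$, and define
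$$E_f(s,t)=\int_0^t f(s_{\lceil v\rceil})\,dv,\qquad 0\le t\le K .$$
Then $E_f(S,T)=f(S_1)+\dots+f(S_{r-1})+uf(S_r)$ is the FPS score. A *rule* is a pair $(f,\tau)$ with $\tau>0$. It includes the label of rank $j$ when $E_f(S,j-1+u)\le\tau$. With an independent $T'\sim\mathrm{Unif}(0,K)$,
$$\mathrm{Cov}(f,\tau)=\mathbb P\{E_f(S,T)\le\tau\},\qquad \mathrm{Size}(f,\tau)=K\,\mathbb P\{E_f(S,T')\le\tau\}.\tag{1}$$
We write $\widehat{\mathrm{Cov}}$ for coverage under $P_n$.

**Conformal calibration.** Let $k^*=\lceil(n+1)(1-\alpha)\rceil$. When $k^*\le n$, the conformal threshold $\hat\tau(f)$ is the $k^*$-th smallest calibration score. Thus $\widehat{\mathrm{Cov}}(f,\hat\tau(f))\ge1-\alpha$, however $f$ was chosen.

The letters $C,c$ denote positive constants that may change from line to line and are absolute unless stated otherwise. We adopt the usual measurability conventions for suprema.

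## 4 Tuning on the Calibration Set

**Density near the threshold.** For a rule $(f,\tau)$, let $\Delta=|E_f(S,T)/\tau-1|$. We use three notions, always with $L\ge1$.

- The *empirical level* $\hat L(f,\tau)$ is the least $L$ such that $P_n(\Delta\le w)\le Lw+\sqrt{L/n}$ for all $w\ge0$. It is at most $n$ and is computed by sorting the $n$ values of $\Delta$.
- The rule is *conditionally $L$-smooth* if $P(\Delta\le w\mid S=s)\le Lw$ for all $s$ and $w\ge0$.
- The rule is *$L$-smooth* if $P(\Delta\le w)\le Lw$ for all $w\ge0$, and the same holds with $T'$ in place of $T$.

**Set-size objective.** Our benchmark is
$$\mathrm{OPT}_L=\inf\{\mathrm{Size}(f,\tau):\ (f,\tau)\text{ is }L\text{-smooth and }\mathrm{Cov}(f,\tau)\ge1-\alpha\}.$$
The following procedure uses one sample for both tuning and calibration. Here $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Tuning without a split**
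>
> 1. Set $\varepsilon=C_0\sqrt{L\log K/n}\,\log n$. Draw independent $T_i'\sim\mathrm{Unif}(0,K)$.
> 2. Call a rule feasible if $\widehat{\mathrm{Cov}}\ge1-\alpha-\varepsilon$ and its empirical level is at most $4L$ on both $(S_i,T_i)_{i\le n}$ and $(S_i,T'_i)_{i\le n}$.
> 3. Choose a feasible rule minimizing $\#\{i:E_f(S_i,T_i')\le\tau\}$.
> 4. At a test input, return all labels with probability $\min(1,3\varepsilon/\alpha)$, and otherwise use the chosen rule. If no rule is feasible, return all labels.

## 5 Theoretical results

All proofs are in Appendix A.

**Theorem 1 (Distribution-free bound).** *For every $P$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$, every rule satisfies*
$$|\mathrm{Cov}(f,\tau)-\widehat{\mathrm{Cov}}(f,\tau)|\le C\sqrt{\frac{\hat L(f,\tau)\log K}{n}}\,\log n+C\sqrt{\frac{\log(1/\delta)}n}.$$

One may therefore tune $f$ by any method, calibrate on the same points, and bound the coverage loss afterwards from the resulting scores.

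**Theorem 2 (Conditionally smooth rules).** *For every $P$, $L\ge1$ and $\delta\in(0,1/2]$, with probability at least $1-\delta$, every conditionally $L$-smooth rule satisfies*
$$|\mathrm{Cov}(f,\tau)-\widehat{\mathrm{Cov}}(f,\tau)|\le C\sqrt{\frac{L\log K}{n}}\,(\log n)^{3/4}+C\sqrt{\frac{\log(1/\delta)}n}.$$

The hypothesis holds for several natural classes.

**Proposition 1 (Sufficient conditions).** *A rule is conditionally $L$-smooth in each of the following cases.*

1. *$P$ is arbitrary, $f\ge\tau/k$ for some $k\ge1$, and $L=2k$.*
2. *$P(r=j\mid S)\le\kappa S_j$ for all $j$, $f$ is concave, and $L=4\kappa$.*
3. *$P(r=j\mid S)\le\kappa S_j$ for all $j$, $f(0)=0$, $e^{-A}\le f'\le e^A$, $\tau\le e^A$, and $L=2\kappa e^{2A}$.*

Case 1 is a RAPS-type penalty on every label. A calibrated classifier has $\kappa=1$. Case 3 includes the trigonometric family of the FPS paper with coefficient norm $\|\mathbf a\|_1\le A$, since all its scores are at most $e^A$. The resulting bound does not depend on the trigonometric degree.

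**Theorem 3 (Sharpness).** *There is an absolute constant $L_0$, and for each $\alpha\in(0,1)$ a constant $c_\alpha>0$, such that the following holds for $K\ge8$ and $L\ge L_0$.*

*(a) If $L\log K\le c_\alpha n$, there is a distribution under which, with probability at least $0.9$, some conditionally $L$-smooth rule $(f,\hat\tau(f))$ has*
$$\mathrm{Cov}\le1-\alpha-c_\alpha\sqrt{\frac{L\log K}n}\Big(\log\frac n{L\log K}\Big)^{3/4}.$$

*(b) If $L\log K\le c_\alpha\sqrt n$, there is a distribution under which, with probability at least $0.9$, some rule $(f,\hat\tau(f))$ of empirical level at most $L$ has*
$$\mathrm{Cov}\le1-\alpha-c_\alpha\sqrt{\frac{L\log K}n}\,\log n .$$

*Under both distributions $\mathrm{Size}=K\cdot\mathrm{Cov}$ for every rule. Hence minimizing expected size among the indicated rules loses at least this much coverage.*

Taking $L$ proportional to $n/\log K$ in (a) gives a constant loss. Order preservation alone therefore does not make reuse safe.

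**Theorem 4 (Set size).** *For every $P$, Algorithm 1 has marginal coverage at least $1-\alpha$ and expected size at most*
$$\mathrm{OPT}_L+\frac{CK}{\alpha}\sqrt{\frac{L\log K}n}\,\log n .$$
*Conversely, let $\alpha\le1/6$, $K\ge8$, $L\ge L_0$ and $L\log K\le n$. Every method with marginal coverage at least $1-\alpha$ for all distributions has, for some distribution, expected size at least $\mathrm{OPT}_L+cK\sqrt{L\log K/n}$.*

The upper bounds rest on two lemmas. Let $\mathcal H$ be the class of nondecreasing functions $[0,1]\to[0,1]$. Define
$$D=2+\log(2K),\qquad \Phi(z)=\int_0^z\min\{K,\,1/v,\,2/v^2\}\,dv,\qquad h_f=\Phi\circ f/D .$$
Since $\Phi(\infty)=D$, we have $h_f\in\mathcal H$. Moreover, $h_f$ determines $f$.

**Lemma 1 (Reduction to a bounded monotone function).** *Suppose $D\le n$, and fix at most $2n$ sorted probability vectors. Then $\mathcal F$ has a partition into at most $e^{CD\log n}$ cells such that, for each cell and each of the vectors $s$, one of the following holds.*

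*(I) $f(s_1)>2$ for every $f$ in the cell.*

*(II) There are an integer $m$ and a probability measure $\mu$ such that, for all $f,g$ in the cell, $E_f(s,t)>2$ when $t>m$, and*
$$|E_f(s,t)-E_g(s,t)|\le17D\int|h_f-h_g|\,d\mu\quad\text{when }t\le m.\tag2$$

**Lemma 2 (Monotone chaining).** *Let $H\subset\mathcal H$ and $\Lambda\ge1$. Suppose $q_i:H\to[0,1]$ satisfy $|q_i(h)-q_i(h')|\le\Lambda\int|h-h'|\,d\mu_i$ for probability measures $\mu_1,\dots,\mu_n$. For independent random signs $\sigma_i$ and independent $V_i\sim\mathrm{Unif}(0,1)$,*
$$\mathbb E\sup_{h\in H}\Big|\sum_{i=1}^n\sigma_i\mathbf 1\{V_i\le q_i(h)\}\Big|\le C\sqrt{\Lambda n}\,(\log n)^{3/4}.$$

## 6 Conclusion and Future Work

In the ranges of Theorem 3, the worst-case cost of tuning an order-preserving transformation on the calibration set is determined up to constants by $n$, $\log K$ and the score density near the threshold.

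Our constants are not optimized. The lower bounds use constructed distributions and transformations that need not be smooth, so typical losses may be much smaller. A factor $\log n$ remains between the two sides of Theorem 4, and we do not provide an efficient implementation of Algorithm 1.

## References

Angelopoulos, A., Bates, S., Jordan, M. and Malik, J. (2021). Uncertainty sets for image classifiers using conformal prediction. *ICLR*.

Anonymous (n.d.). Efficient conformal prediction with order-preserving predictions for classifiers. Manuscript under review.

Bai, Y., Mei, S., Wang, H., Zhou, Y. and Xiong, C. (2022). Efficient and differentiable conformal prediction with general function classes. *ICLR*.

Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Annals of Statistics* 15.

Dudley, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge University Press.

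Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics* 30.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9.

Liang, R., Zhu, W. and Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.

Rhee, W. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Transactions of the AMS* 307.

Romano, Y., Sesia, M. and Candès, E. (2020). Classification with valid and adaptive coverage. *NeurIPS*.

Shor, P. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6.

Talagrand, M. (1994). Matching theorems and empirical discrepancy computations using majorizing measures. *Journal of the AMS* 7.

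van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, F., Yu, Z., Kaski, S. and Caprio, M. (2026). Conformal structure optimisation under a matched guarantee. arXiv:2612.00622.

Yang, Y. and Kuchibhotla, A. K. (2025). Selection and aggregation of conformal prediction sets. *JASA* 120.

Zeng, H., Liu, K., Jing, B. and Wei, H. (2025). Parametric scaling law of tuning bias in conformal prediction. *ICML*.

# Appendix

## A Proofs

We use symmetrization and the Bernstein, Chernoff, bounded differences and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. We also use two published results.

**Fact 1** (van der Vaart & Wellner, 1996, Theorem 2.7.5). For $p\in\{1,2\}$ and any probability measure $\mu$, the class $\mathcal H$ is covered by at most $e^{C/\varepsilon}$ brackets of $L_p(\mu)$-width $\varepsilon$.

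**Fact 2** (Shor, 1986; see Dudley, 2014, on lower layers). For $m\ge C$ independent uniform points $(x_i,v_i)$ in the unit square,
$$\mathbb E\sup_{h\in\mathcal H}\Big[\#\{i:v_i\le1-h(x_i)\}-m\int_0^1(1-h)\Big]\ge c\sqrt m\,(\log m)^{3/4}.$$

In the proofs of Theorems 1 and 2 we replace $f$ by $f/\tau$, so that $\tau=1$. We assume $D\le n$, since otherwise the bounds are trivial. Note that $D\asymp\log K$.

### A.1 Proof of Lemma 1

Mark the coordinates $s_1,s_2,s_4,\dots$ of every given vector. Consider the levels $2,1,1/2,\dots$, ending with the first that is at most $1/K$. Put $f$ and $g$ in the same cell if, for every level, they exceed it at the same marked values. By monotonicity each level allows at most $2n(1+\log_2K)+1$ patterns. There are $O(D)$ levels, which gives the number of cells.

Fix a cell and a vector $s$ for which (I) fails. Then every function in the cell is at most $2$ on all coordinates of $s$. At a marked coordinate $v$ of $s$, any two functions in the cell satisfy $g(v)\le\max\{2f(v),1/K\}$.

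Let $m\le K$ be the largest integer such that $E_{f^\circ}(s,m-1)\le2$ for some $f^\circ$ in the cell. By maximality, $E_f(s,t)>2$ whenever $t>m$. For $j\le m$, put
$$\omega_j=2f^\circ(s_{\lceil j/2\rceil})+1/K.$$
There is a power of two between $\lceil j/2\rceil$ and $j$, so $g(s_j)\le\omega_j$ for all $g$ in the cell. Also
$$\sum_{j\le m}\omega_j\le4E_{f^\circ}(s,m)+1\le17.$$
Since $\Phi'\ge1/\omega_j$ on $[0,\min(\omega_j,2)]$, we get $|f-g|(s_j)\le D\omega_j|h_f-h_g|(s_j)$. Summing proves (2), with $\mu$ proportional to $\sum_{j\le m}\omega_j\delta_{s_j}$. ∎

### A.2 Proof of Lemma 2

We may assume $\Lambda\le n$. Let $\mu=n^{-1}\sum_i\mu_i$, and let $\|\cdot\|$ be the norm of $L_1(\mu)$.

**Step 1 (Nets).** We construct sets $H_m\subset H$ with $\log|H_m|\le C2^m$ such that
$$\sum_{m\ge0}\beta_m(h)^2\le C\quad\text{for all }h\in H,\qquad\beta_m(h):=2^m\operatorname{dist}(h,H_m).\tag3$$

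Composition with the quantile function of $\mu$ reduces this to Lebesgue measure. Complete the graph of $h$ to a monotone curve from $(0,0)$ to $(1,1)$. The area-preserving map $(x,y)\mapsto(x+y,y)$ turns it into the graph of a 1-Lipschitz function $\psi$ on $[0,2]$ with $\psi(0)=0$. This preserves $L_1$ distances, so it suffices to approximate $\psi$ in $L_2$.

Expand $\psi$ in the orthonormal basis $\sin((k-\frac12)\pi z/2)$, $k\ge1$. Integration by parts shows that its coefficients satisfy $\sum k^2c_k^2\le C$. Write $2^{-j}b_j$ for the Euclidean norm of the block $2^j\le k<2^{j+1}$. Round $b_j+2^{-j}$ up to a power of two $\bar b_j$. Then $\sum\bar b_j^2\le C$, and $\bar b_j$ has at most $j+C$ possible values.

For each $j\le m$, approximate block $j$ by a point of a net of the ball of radius $2^{-j}\bar b_j$, with relative accuracy $4^{j-m}$. Replace the later blocks by zero. The logarithm of the number of approximants is at most
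$$\sum_{j\le m}\big[\log(j+C)+2^j\log(3\cdot4^{m-j})\big]\le C2^m.$$
The error is at most $2^{-m}\sum_j2^{-|m-j|}\bar b_j$. Move each approximant to a nearly closest member of $H$. This at most doubles the $L_1$ error, up to an additive $4^{-m}$. Young's convolution inequality now gives (3).

**Step 2 (The finest scale).** Write $X_h$ for the sum in the lemma. Choose $J$ with $\sqrt{\Lambda n}\le2^J<2\sqrt{\Lambda n}$. By Fact 1, partition $H$ into $e^{C2^J}$ groups, each inside a bracket of width $2^{-J}$. Redefine $H_{J+1}$ to consist of one representative from each group.

Within a group, each $q_i$ stays in an interval, and these intervals have total length at most $\Lambda n2^{-J}$. The variation of $X_h$ in the group is at most the number of $V_i$ that fall in their intervals. By Bernstein's inequality, the expected maximum over groups is at most $C(\Lambda n2^{-J}+2^J)\le C\sqrt{\Lambda n}$.

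**Step 3 (Chaining).** The increment $X_h-X_{h'}$ has variance at most $\Lambda n\|h-h'\|$. Bernstein's inequality and a union bound give a random variable $\zeta$ with $\mathbb E\zeta\le C$ such that
$$|X_h-X_{h'}|\le\zeta\big(\sqrt{\Lambda n2^m\|h-h'\|}+2^m\big)$$
for all $1\le m\le J+1$ and $(h,h')\in H_m\times H_{m-1}$. Also $\mathbb E\max_{H_0}|X_h|\le C\sqrt n$.

Follow the nearest points to $h$ in $H_0,\dots,H_J$, and then its representative. The increments sum to at most
$$C\zeta\sqrt{\Lambda n}\Big(1+\sum_{m\le J}\beta_m(h)^{1/2}\Big).$$
By Hölder's inequality and (3), the last sum is at most $C(J+1)^{3/4}$. Finally, $J\le C\log n$. ∎

### A.3 Proof of Theorem 1

**Step 1 (Labels of rank one).** Consider the sets $\{T\le1,\ E_f\le1\}$. Symmetrize and condition on all $(S_i,r_i)$. Apply Lemma 2 with $V_i=u_i$, $\Lambda=1$, $h=1-\min(1,1/f)$ and $q_i(h)=\mathbf 1\{r_i=1\}(1-h(S_{i1}))$. Together with bounded differences, this shows that their uniform deviation is at most $Cn^{-1/2}\big((\log n)^{3/4}+\sqrt{\log(1/\delta)}\big)$, except with probability $\delta/2$.

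It remains to treat $B_f=\{T>1,\ E_f\le1\}$.

**Step 2 (A second sample).** Fix $1\le L\le2n$ and $1\le\xi\le n$. Let $P_n'$ be an independent copy of $P_n$. By Chebyshev's inequality, for any $z>0$,
$$\mathbb P\{\exists f:\hat L\le L,\ |(P_n-P)B_f|>z+n^{-1/2}\}\le\tfrac43\,\mathbb P\{\exists f:\hat L\le L,\ |(P_n-P_n')B_f|>z\}.$$
Pair the two samples and condition on the unordered pairs. The remaining randomness consists of independent swaps. Let $Q$ be the uniform law on the $2n$ points, and apply Lemma 1 to their vectors.

For a given cell, call point $i$ *active* if (II) holds for it and $1<T_i\le m_i$. Only active points can lie in $B_f$, and (2) holds at each of them with a measure $\mu_i$. Put $Q_f(w)=Q(\text{active},\ |E_f-1|\le w)$.

**Step 3 (Transferring the density bound).** We claim that, except with probability $e^{-\xi}$, every $f$ with $\hat L\le L$ satisfies
$$Q_f(w)\le L_1w+\varepsilon_1\quad\text{for all }w\ge0,\tag4$$
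where $L_1=CL\ge1$ and $\varepsilon_1=C\big(\sqrt{LD\log n/n}+\xi/n\big)$.

Fix a dyadic $w\in[1/n,1]$, and let $\nu=\lceil34D/w\rceil$. As $I$ ranges over the upper intervals of $[0,1]$, the vector $(\lfloor\nu\mu_i(I)\rfloor)_i$ moves monotonically, so it takes at most $2n\nu+1$ values. Group the functions of a cell by these vectors for the $\nu$ intervals $\{h_f\ge l/\nu\}$, $1\le l\le\nu$.

The function $h_f-\nu^{-1}\sum_l\mathbf 1\{h_f\ge l/\nu\}$ takes values in $[0,1/\nu]$. Hence two members of a group satisfy $\int|h_f-h_g|\,d\mu_i\le2/\nu$, and by (2) their scores differ by at most $w$ at every active point. Across all cells there are at most $e^{CD\log n/w}$ groups.

For a group, let $W$ be the set of active points where some member has $|E_f-1|\le w$. On $W$, every member has $|E_f-1|\le2w$. By Chernoff's inequality, the first sample receives fewer than $|W|/4$ points of $W$ with probability at most $e^{-|W|/16}$. A union bound over groups and dyadic $w$ therefore gives, except with probability $e^{-\xi}$,
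$$Q_f(w)\le2P_n(|E_f-1|\le2w)+\frac{CD\log n}{nw}+\frac{C\xi}n .$$
For general $w$, apply this at the first dyadic number above $\max\{w,\sqrt{D\log n/(Ln)}\}$. That number is at least $1/n$, and if it exceeds one then (4) is trivial. This proves the claim.

Let $\mathcal G$ be the set of functions in a fixed cell that satisfy (4). It does not depend on the swaps. We may assume $\varepsilon_1\le1$.

**Step 4 (Covering the sets).** Let $J\ge0$ satisfy $p:=L_12^{-J}\ge\varepsilon_1$. We show that each $B_f$, $f\in\mathcal G$, is within $Q$-measure $8p$ of a set $B_f^J$ from a family of at most $e^{CD2^J}$ sets.

Start with the set $U_0$ of active points, and let $p_j=p2^{-(J-j)/2}$. At stage $j=0,\dots,J$, select $e_j$ from a net depending on $U_j$ so that
$$\int_{U_j}(E_f-e_j)^2\,dQ\le4^{-j}p_j.\tag5$$
Declare a point of $U_j$ covered if $e_j<1-2^{-j}$, and uncovered if $e_j>1+2^{-j}$. The undecided points form $U_{j+1}$. Let $B_f^J$ be the set of all points declared covered.

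By (5), $|E_f-e_j|\le2^{-j}$ on $U_j$ outside a set of mass $p_j$. Hence the mistakes at stage $j$ have mass at most $p_j$, and
$$Q(U_{j+1})\le Q_f(2^{1-j})+p_j\le4L_12^{-j}.$$
The total error is at most $\sum_jp_j+Q(U_{J+1})\le8p$. We also have $Q(U_j)\le8p2^{J-j}$ for every $j$.

To count the choices, let $\mu$ be the average of the $\mu_i$ over $U_j$, if this set is nonempty. By (2) and Jensen's inequality,
$$\int_{U_j}(E_f-E_g)^2dQ\le(17D)^2\,Q(U_j)\,\|h_f-h_g\|^2_{L_2(\mu)}.$$
By Fact 1, the net for (5) can be chosen with log-cardinality at most
$$CD2^j\sqrt{Q(U_j)/p_j}\le CD2^J2^{-(J-j)/4}.$$
Summing over $j$ gives the required count.

**Step 5 (Chaining).** Let $J_1\le C\log n$ be the largest admissible $J$, and put $B_f^{-1}=\emptyset$. Consecutive sets $B_f^{J-1},B_f^J$ differ in $Q$-measure by at most $CL2^{-J}$. Under the swaps, the corresponding increment of $P_n-P_n'$ is sub-Gaussian with variance parameter $CL2^{-J}/n$. There are at most $e^{CD2^J}$ such increments, so their expected maximum is at most $C\sqrt{LD/n}$. Summing over $J\le J_1$ gives
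$$\mathbb E\sup_{f\in\mathcal G}|(P_n-P_n')B_f|\le C\sqrt{LD/n}\,\log n+C\varepsilon_1.$$
A swap changes this supremum by at most $2/n$. Bounded differences and a union bound over cells add $C\sqrt{(D\log n+\xi)/n}$, except with probability $e^{-\xi}$.

Finally, take $\xi=\log(Cn/\delta)$ and a union bound over dyadic $L\le2n$. If this $\xi$ exceeds $n$, the theorem is trivial. ∎

### A.4 Proof of Theorem 2

Symmetrize and condition on $S_1,\dots,S_n$. Let $G_i$ be the conditional distribution function of $T_i$. It is 1-Lipschitz. Generate $T_i=G_i^{-1}(V_i)$ with $V_i$ uniform. Point $i$ is covered exactly when $V_i\le q_i(f)$, where
$$q_i(f)=G_i(t_f),\qquad t_f=\max\{t\le K:E_f(S_i,t)\le1\}.$$

Take conditionally $L$-smooth $f,g$ in one cell of Lemma 1. In case (I), $t_f=1/f(S_{i1})$, and so
$$|q_i(f)-q_i(g)|\le|1/f-1/g|(S_{i1})=\tfrac D2|h_f-h_g|(S_{i1}).$$

In case (II), suppose $t_f<t_g$. Then $E_f(S_i,t_f)=1$ and $t_f\le m_i$. If $t_f<T\le t_g$, then $E_g(S_i,T)$ lies between $E_g(S_i,t_f)$ and $1$. Conditional smoothness of $g$ and (2) give
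$$q_i(g)-q_i(f)\le L\big(E_f(S_i,t_f)-E_g(S_i,t_f)\big)\le17LD\int|h_f-h_g|\,d\mu_i.$$

Lemma 2 therefore applies in each cell with $\Lambda=17LD$. By bounded differences, taking the maximum over cells adds at most $C\sqrt{nD\log n}$ to the expectation. Divide by $n$, and apply bounded differences to the original supremum. ∎

### A.5 Proof of Proposition 1

Given $S$, the ranks correspond to consecutive intervals of scores. On the $j$-th interval the density is $P(r=j\mid S)/f(S_j)$. This is at most $k/\tau$ in case 1 and at most $\kappa e^A$ in case 3, which proves those cases.

In case 2, the function $f\equiv0$ is trivial. Otherwise $f(v)/v$ is positive and nonincreasing, so every score $z$ in the $j$-th interval satisfies
$$z\le\sum_{i\le j}f(S_i)\le f(S_j)/S_j.$$
The density is thus at most $\kappa/z$. For $w\le1/2$ this gives $P(\Delta\le w\mid S)\le\kappa\log\frac{1+w}{1-w}\le4\kappa w$. For larger $w$ the bound is trivial, since $\kappa\ge1$. ∎

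### A.6 Proof of Theorem 3

**Step 1 (Storing many monotone functions in one).** Put
$$b=\lfloor\log_2(K/4)\rfloor,\qquad M=\lfloor L/128\rfloor\ge4,\qquad N=bM.$$
Then $cL\log K\le N\le L\log K$. A *slot* is a pair $g=(a,m)$ with $0\le a<b$ and $0\le m<M$.

Place disjoint intervals in $(1/K,2/K)$ in the following increasing order. First come the slot intervals, ordered by decreasing $a$ and then by increasing $m$. Next comes an *offset* interval, and last a *filler* interval. Use increasing affine coordinates $[0,1]$ on each slot interval and $[3/4,7/8]$ on the offset interval.

Given any $(h_g)\in\mathcal H^N$ and $\theta\in\{0,1\}$, define $f$ as follows.

- On $[0,1/K]$, it equals $\theta/(4MK)$.
- At coordinate $x$ of slot $(a,m)$, it equals $2^{-a}\big(\frac18+\frac{m+h_g(x)}{8M}\big)$.
- On the offset interval, it equals the coordinate.

These values are nondecreasing, so they extend to a member of $\mathcal F$. The values on the filler interval will be chosen later.

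For $x,y\in[0,1]$, define an input $s(g,x,y)$. Its first entry is the offset point $\frac78-\frac{m+y}{8M}$. The next $2^a$ entries equal the point $x$ of slot $g$. The remaining entries are equal and make the sum one. Since $r_g:=1+2^a\le K/4$, they lie in $(0,1/K)$. For $t\ge r_g$,
$$E_f(s(g,x,y),t)=1+\frac{h_g(x)-y}{8M}+\frac{\theta(t-r_g)}{4MK}.\tag6$$

The value of $f$ is at least $3/4$ at rank one and at least $1/K$ at ranks $2,\dots,r_g$. If each of the latter ranks has conditional probability at most $1/K$, then at $\tau=1$,
$$P(T\le r_g,\ \Delta\le w\mid S)\le3w.\tag7$$

**Step 2 (The distributions).** Let the label be uniform and independent of the input. By (1), $\mathrm{Size}=K\cdot\mathrm{Cov}$.

Put $\eta=\min(\alpha,1-\alpha)/4$. With probability $\eta$, the input is $s(g,x,y)$, where $g$ is uniform and $(x,y)$ has a law $\pi$ specified below. Otherwise it is a *filler*: its first entry is uniform on the filler interval and its other entries are equal.

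Let $I$ be the event that the input belongs to a slot $g$ and $r_g<T\le r_g+K/2$. Each slot contributes mass $\eta/(2N)$ to $I$. For a family $H\subset\mathcal H$, put
$$\Gamma=\sup_{(h_g)\in H^N}(P_n-P)(I\cap\{E_f\le1\}).$$
Using only the sample points in $I$, choose $(h_g)$ within $1/n$ of this supremum.

We use the filler to make $\hat\tau(f)=1$. For small $c_\alpha$ the sample size is large, so with probability at least $0.99$ there are at most $2\eta n$ non-filler points, and $2\eta n<k^*\le n-2\eta n$. Suppose $n_c$ of these points have score at most one. Let $z_0$ be the $(k^*-n_c)$-th smallest first entry among the fillers.

- On the filler interval below $z_0$, set $f=7/8$. These inputs have all scores at most $15/16$.
- At $z_0$, choose the value $f(z_0)\ge7/8$ that gives this sample point score exactly one.
- Above $z_0$, make $f$ so large that all sample scores there exceed two and their population coverage is at most $1/n$.

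Exactly $k^*$ scores are now at most one, and $\hat\tau(f)=1$.

Apply DKW to the first entries of the fillers. Apply it also to the scores of the non-filler points outside $I$, conditionally on the points in $I$. Both parts contribute deviations $O(n^{-1/2})$. Bounded differences controls $\Gamma-\mathbb E\Gamma$, and $k^*/n\le1-\alpha+2/n$. Thus, with probability at least $0.95$,
$$\mathrm{Cov}(f,1)\le1-\alpha-\mathbb E\Gamma+C/\sqrt n.\tag8$$

**Step 3 (Part (a)).** Take $\theta=1$ and $H=\mathcal H$. Under $\pi$, let $x$ be uniform and $y=1$. Since $f\ge1/(4MK)$, the conditional score density is at most $4M$. The rule is therefore conditionally $L$-smooth.

On $I$, put $v=2(T-r_g)/K$. The pair $(x,v)$ is uniform on the square, and by (6) coverage means $v\le1-h_g(x)$. The number of points of $I$ in each slot is binomial with mean $\bar m=\eta n/(2N)$ and mean absolute deviation at most $\sqrt{\bar m}$. For small $c_\alpha$, the mean $\bar m$ is large. Applying Fact 2 in every slot gives
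$$\mathbb E\Gamma\ge\frac Nn\Big(c\sqrt{\bar m}\,(\log\bar m)^{3/4}-\sqrt{\bar m}\Big)\ge c'\sqrt{\frac{\eta N}n}\,(\log\bar m)^{3/4}.$$
This dominates the last term of (8) when $c_\alpha$ is small, which proves (a).

**Step 4 (A tree for part (b)).** We use a planar variant of the recursive diamond graph. Start with the unit square as the box of level zero. Split a box into 17 equal vertical strips, and place its *node* at its center. In the eight strips on the left, place eight child boxes, each one eighth as tall as the parent. They rise successively from the parent's bottom to its top. Do the same on the right. Place nodes through level $\ell^*=\lfloor\frac14\log_{64}n\rfloor$.

Keep a node of level $\ell$ and height $y$ if
$$\operatorname{dist}(y,8^{-i}\mathbb Z)\ge8^{-i-1}2^{-(\ell-i)}\quad\text{for all }0\le i\le\ell.\tag9$$
The possible heights are the $8^\ell$ midpoints of a uniform grid. Condition (9) always holds for $i=\ell$. For each $i<\ell$ it removes at most a fraction $2^{-(\ell-i)}/2$ of the heights. So at least half of the heights are kept.

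Let $\pi$ give each kept node of level $\ell$ mass $c_\pi64^{-\ell}$. There are $16^\ell$ nodes at that level and the root is kept, so $c_\pi\in[3/4,1]$.

Define $H$ by the following choices. The root is *visited*. At each visited box, do one of two things.

- Visit its left children, and set $h$ equal to the top of the box on the other nine strips.
- Visit its right children, and set $h$ equal to the bottom of the box on the other nine strips.

On visited boxes of level $\ell^*+1$, set $h$ equal to the bottom. Every resulting $h$ is nondecreasing. A visited node satisfies $h(x)\le y$ exactly under the second choice. At each level every height is visited once, so at least $8^\ell/2$ kept nodes are visited at level $\ell$.

Consider kept nodes of level $i+j$ whose last visited ancestor, possibly the node itself, has level $i$. Their total mass is at most $8^{-i}4^{-j}$. At these nodes $h(x)\in8^{-i}\mathbb Z$, so (9) gives $|h(x)-y|\ge8^{-i-1}2^{-j}$. Consequently, for all $h\in H$,
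$$\pi(|h(x)-y|\le w)\le\sum_{j\ge0}4^{-j}\sum_{i:\,8^{-i}\le8\cdot2^jw}8^{-i}\le32w.\tag{10}$$

**Step 5 (Part (b)).** Take $\theta=0$ and the $\pi$ and $H$ of Step 4. By (6), coverage on $I$ means $h_g(x)\le y$. In each slot, the number of points of $I$ at any kept node has mean at least $\frac38\eta n^{1/4}$.

To bound $\mathbb E\Gamma$, replace the sample size by a Poisson variable of mean $n$, keeping the normalization $1/n$. This changes the expectation by at most $n^{-1/2}$ and makes the node counts independent. Proceed from each root, and cover a visited node exactly when its count exceeds its mean.

Whether a node is visited depends only on its ancestors' counts. The same is true of whether an unvisited node is covered. Unvisited nodes therefore contribute mean zero. A visited kept node contributes the positive part of a centered Poisson variable, with expectation at least $c\sqrt{\eta n/N}\,8^{-\ell}$. Summing over nodes, levels and slots gives
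$$\mathbb E\Gamma\ge c\sqrt{\eta N/n}\,(\ell^*+1)-n^{-1/2}.$$
With (8), this gives the stated loss.

It remains to check the empirical level. With probability at least $0.99$, all node counts in the original sample are at most twice their means, by Chernoff's inequality and a union bound. The contributions to $P_n(\Delta\le w)$ are then as follows.

- Points in $I$ contribute at most $256\eta Mw$, by (6) and (10).
- Other non-filler points contribute at most $\eta(256M+3)w+C/\sqrt n$, by (7), (10) and the DKW event of Step 2.
- Fillers contribute at most $16w+1/n$.

Since $\eta\le1/8$, the total is at most $(64M+17)w+C/\sqrt n$. For $L_0$ large, this is at most $Lw+\sqrt{L/n}$. ∎

### A.7 Proof of Theorem 4

**Step 1 (Coverage).** Apply Theorem 1 with $\delta=1/n$ to $(S,T)$ and to $(S,T')$. Choose $C_0$ so that $2/n\le\varepsilon$ and, except with probability $2/n$, both deviations are at most $\varepsilon$ for every rule whose two empirical levels are at most $4L$.

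Before the last step of Algorithm 1, the expected miscoverage is then at most $\alpha+3\varepsilon$. After that step it is at most $(\alpha+3\varepsilon)(1-3\varepsilon/\alpha)_+\le\alpha$.

**Step 2 (Size).** Fix an $L$-smooth rule with coverage at least $1-\alpha$, and let $w_j=2^j/\sqrt{Ln}$ for $j\ge0$. By Chernoff's inequality, both samples satisfy $P_n(\Delta\le w_j)\le2Lw_j$ for all $j$, except with probability
$$2\sum_je^{-2^j\sqrt n/3}\le C/\sqrt n.$$
Both empirical levels are then at most $4L$, so on the event of Step 1 the rule is feasible. By (1), the chosen rule's size exceeds its size by at most $2K\varepsilon$. The exceptional events and the final randomization add at most $CK/\sqrt n+3K\varepsilon/\alpha$. Taking the infimum over comparison rules proves the upper bound.

**Step 3 (Hard distributions).** We use Assouad's method. Take the construction in Step 1 of Appendix A.6 with $\theta=0$ and $y=1/2$. Give one slot, called neutral, mass $3/4$ and uniform $x$. Give each of the other $N-1$ slots mass $1/(4(N-1))$ and a fixed $x$.

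Put $\lambda=3\alpha/K$ and $\gamma=\frac12\sqrt{(N-1)/n}\le\frac12$. Assign a sign $\sigma_g\in\{-1,1\}$ to each non-neutral slot, and put $\sigma_g=0$ for the neutral slot. In slot $g$, the conditional probabilities of the ranks are as follows.

- Each of the ranks $2,\dots,r_g$ has probability $\lambda$.
- Each later rank has probability $\lambda(1+\gamma\sigma_g)$.
- Rank one has the remainder, which is at least $\max(1/4,\lambda)$ because $\lambda K\le1/2$.

Set $h_g\equiv0$ if $\sigma_g=1$, and $h_g\equiv1$ if $\sigma_g=-1$. In the neutral slot use $h_g(x)=\mathbf 1\{x>x_0\}$. By (6), the rule $(f,1)$ includes all labels where $h_g=0$. Where $h_g=1$, it includes rank one and excludes every rank after $r_g$. It thus includes every label of probability above $\lambda$ and excludes every label of probability below $\lambda$. Hence it maximizes $\mathrm{Cov}-\lambda\,\mathrm{Size}$ among all set predictors.

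The non-neutral slots contribute at most $\lambda K/4=3\alpha/4$ to its miscoverage. As $x_0$ varies, the neutral contribution moves continuously from zero to at least $\frac34\lambda K/2=9\alpha/8$. Choose $x_0$ so that the coverage is exactly $1-\alpha$.

For $T>r_g$ we have $\Delta=1/(16M)$. Together with (7), this gives $P(\Delta\le w)\le(16M+3)w$ for both true and uniform labels. The rule is therefore $L$-smooth, and its size is at least $\mathrm{OPT}_L$.

**Step 4 (Testing the signs).** Flipping one sign changes the conditional label law in that slot by a $\chi^2$-divergence of at most
$$8\gamma^2\lambda K+16\gamma^2(\lambda K)^2\le8\gamma^2.$$
The two sample laws therefore have Kullback–Leibler divergence at most $2n\gamma^2/(N-1)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Now draw the signs uniformly. For each non-neutral slot and each rank after $r_g$, any method disagrees with the rule of Step 3 with probability at least $1/4$. Each disagreement lowers $\mathrm{Cov}-\lambda\,\mathrm{Size}$ by $\lambda\gamma$ times the mass of the slot. These slots have total mass $1/4$, and each has at least $K/2$ such ranks. The average deficit is thus at least $\lambda\gamma K/32$.

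A valid method has coverage at least $1-\alpha$, which is the coverage of the rule in Step 3. Its expected size therefore exceeds that rule's size by at least $\gamma K/32$ on average over the signs, and hence for some choice of signs. Since $\gamma\ge c\sqrt{L\log K/n}$, the proof is complete. ∎
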